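\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{setup}{Setup}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\hW}{\widehat W}

\title{A Classification of Coagulation-Fragmentation Dualities for Fully
Supported Mixed Poisson Species Sampling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
James showed that composed subordinators, sampled at Poisson rates in $J$ groups,
produce two nested partitions that obey a duality of Pitman's type, conditionally
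on the sample sizes. We enlarge this class of models and prove that the enlarged
class is exhaustive. We consider arbitrary mixed Poisson models of $d\ge2$ nested
partitions in $J\ge1$ groups, assuming that every finite configuration has
positive probability. Duality means that the pooled blocks merge exchangeably,
that blocks split independently, and that neither operator depends on the sample
sizes. A model is dual if and only if it is generated by a suitably normalized
cascade of Bernstein functions, possibly on bounded intervals, or $J=1$ and it is
Pitman's nested Poisson-Dirichlet family with an independent total abundance.
For $J\ge2$ the sampling rates cannot be eliminated from the operators, and if
there are infinitely many species the subordinator construction, with drifts and
a random clock, is the only one. For $J=1$ we also classify the models in which
coagulation may depend on the sample size. Finally, we extend the main
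classification to nested families indexed by continuous time.
\end{abstract}

\tableofcontents

\section{Introduction}

Merging and splitting are the two basic operations on exchangeable random
partitions, and a simple version of one is seldom undone by a simple version of
the other. The classical exception is Pitman's duality
\cite[Theorem 12]{Pit99} for the Poisson-Dirichlet laws of Pitman and Yor
\cite{PY97}. Merging the blocks of a $\PD(\alpha,\theta)$ partition by an
independent $\PD(\beta/\alpha,\theta/\alpha)$ partition gives a
$\PD(\beta,\theta)$ partition, and this step is reversed by independent
$\PD(\alpha,-\beta)$ splittings. Bertoin \cite[Chapter 4]{Ber06} discusses why
such a reversal should not be expected in general.

James \cite[Theorems 2.1 and 2.2]{James} obtained a much larger family by letting
the operators depend on a vector $\gamma$ of Poisson sampling rates. He runs $J$
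independent driftless subordinators on the clock of a further one. The sample
then has a compound Poisson representation, and its fine and coarse partitions
are linked by an exchangeable coagulation and a blockwise independent
fragmentation. This gives a sufficient condition for duality. It leaves open
whether the subordinators, their independence and their common clock are needed.

We answer this question for all models with full support, without assuming any
Poisson, L\'evy or branching structure for the abundances. The results are as
follows.

\begin{enumerate}
\item \textbf{A necessary and sufficient condition.} Theorem~\ref{thm:main}
lists all fully supported models, with any number of groups and levels, that are
dual in the sense of Setup~\ref{setup}. They are the models of proper cascades
and, for one group, Pitman's family. Cascades have explicit operators and a
compound representation (Theorem~\ref{thm:compound}) that contain those of
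\cite{James}. Some of them do not come from the subordinator construction
(Remark~\ref{rem:new}).

\item \textbf{Rigidity for several groups.} For $J\ge2$, a fully supported dual
model with infinitely many species comes from independent subordinators, possibly
with drifts, run up to an independent random time (Corollary~\ref{cor:sub}). No
fully supported dual model with $J\ge2$ has all its operators free of $\gamma$
(Corollary~\ref{cor:latent}).

\item \textbf{Coagulation that depends on the sample size.} For fully supported
models with $J=1$, this weaker requirement adds only the Gibbs-type dualities
and a freedom in the weights of all-singleton samples (Theorem~\ref{thm:gibbs}).

\item \textbf{Continuous time.} A nested family whose finite-dimensional
marginals are fully supported and dual is governed by a composition family of
Bernstein functions, or is of Poisson-Dirichlet type (Theorem~\ref{thm:flow}).
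\end{enumerate}

\subsection{Nested Partitions under Mixed Poisson Sampling}

Fix $J\ge1$ and $d\ge2$. For $n\in\N_0^J$ let $[n]=\{(j,k):1\le k\le n_j\}$,
where $(j,k)$ is the $k$th individual of group $j$. We use the multi-index
notation $|n|$, $n!$, $\gamma^n$, $\partial^n$, write $e_j$ for the unit vectors,
and put $\partial_j=\partial/\partial\gamma_j$.

A \emph{forest} of size $n$ is a sequence $\pi=(\pi^1,\dots,\pi^d)$ of partitions
of $[n]$ such that each block of $\pi^1$ lies within one group and $\pi^{i+1}$ is
coarser than or equal to $\pi^i$. For $n\neq0$ we view $\pi$ as a rooted tree.
Its leaves are the individuals, its \emph{vertices} of level $i\le d$ are the
blocks of $\pi^i$, and its root is the only vertex of level $d+1$. We write $x_v$
for the number of children of a vertex $v$, $j(v)$ for the group of a vertex of
level $1$, and $K_i$ for the number of vertices of level $i$. The number of
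\emph{species} is $r=K_d$, and $|n|-r$ is the \emph{excess} of $\pi$.

A \emph{model} is a pair $(T,\Pi)$. Here $T\in[0,\infty)^J$ is a random vector of
total abundances, $\Pi$ is a random forest on $\{1,\dots,J\}\times\N$, and their
joint law is invariant under finite permutations within groups. At \emph{effort}
$\gamma\in(0,\infty)^J$ we draw, given $(T,\Pi)$, independent
$N_j\sim\mathrm{Poisson}(\gamma_jT_j)$, and we observe the restriction of $\Pi$
to $[N]$. A group with $T_j=0$ is never sampled, and by convention its members
are singletons at every level. The sample equals a given forest $\pi$ of size $n$
with probability $\gamma^nW(\pi)/n!$, where the \emph{weight} of $\pi$ is
\[
W(\pi)=W_\gamma(\pi)=\E\big[T^ne^{-\gamma\cdot T};\ \Pi|_{[n]}=\pi\big].
\]
Weights are real analytic in $\gamma$, and differentiation gives
\begin{equation}\label{eq:cons}
-\partial_jW(\pi)=\sum_{\pi'}W(\pi'),
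\end{equation}
where $\pi'$ runs over the forests of size $n+e_j$ that extend $\pi$. If
$n\ne0$, each such $\pi'$ is obtained by attaching the new individual, through a
chain of one-child vertices, to exactly one vertex of $\pi$. That vertex may be
any vertex of level at least $2$, or any vertex of level $1$ in group $j$.

The model is \emph{fully supported} if $W(\pi)>0$ for every forest $\pi$. All the
models of \cite[Theorem 2.1]{James} with nonzero L\'evy measures have this
property. We write $\PP_{n,\gamma}$ for the law of the sample given $N=n$, which
is proportional to $W_\gamma$.

\subsection{The Duality Property and the Poisson-Dirichlet Case}

\begin{setup}[Duality]\label{setup}
A fully supported model is \emph{dual} if, for each $\gamma$ and each $i<d$,
there are functions $q_i$ and $f_i$ such that the following hold for all $n\ne0$.
\begin{itemize}
\item[(C)] \emph{Coagulation.} If the blocks of $\pi^{i+1}$ consist of
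$x_1,\dots,x_k$ blocks of $\pi^i$, then
\[
\PP_{n,\gamma}(\pi^{i+1}\mid\pi^1,\dots,\pi^i)=q_i(x_1,\dots,x_k),
\]
where $q_i$ is symmetric.
\item[(F)] \emph{Fragmentation.} We have
\[
\PP_{n,\gamma}(\pi^i\mid\pi^{i+1})=\prod_{B\in\pi^{i+1}}f_i(\pi^i|_B),
\]
where $f_i$ is invariant under relabelling within groups.
\end{itemize}
Both functions may depend on $\gamma$. The model is \emph{weakly dual} if the
same holds with $q_i$ also allowed to depend on $n$.
\end{setup}

For $d=2$ this is the form of the identity
$p_{\rm coag}\,p_{\rm fine}=p_{\rm frag}\,p_{\rm coarse}$ proved in
\cite[Theorem 2.2]{James}. In particular, as there, coagulation acts on the
blocks of all groups pooled together.

\begin{rem}\label{rem:analytic}
Each value of $q_i$ is a ratio of finite sums of weights. So is each value of
$f_i$, as one sees by taking $\pi^{i+1}$ to have one block. These values are
therefore positive and analytic in $\gamma$, and it is enough to assume (C) and
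(F) on a nonempty open set of efforts. Some support condition is needed for a
classification, because (C) and (F) hold trivially whenever
$\Pi^1=\dots=\Pi^d$.
\end{rem}

Let $J=1$, $1=\alpha_0>\alpha_1>\dots>\alpha_d\ge0$, $\theta>-\alpha_d$ and
$\alpha_{d+1}=-\theta$. The nested law $\PD(\alpha_1,\dots,\alpha_d;\theta)$
gives a forest of size $n\geq1$ the probability
\begin{equation}\label{eq:PD}
\frac1{(\theta+1)_{n-1}}\prod_{i=1}^{d+1}\ \prod_{v\text{ of level }i}\
\prod_{k=1}^{x_v-1}(k\alpha_{i-1}-\alpha_i),
\end{equation}
where $(a)_m$ is the rising factorial. With $K_0=n$, summing over the positions
of a new individual multiplies the triple product by
$\sum_i(\alpha_{i-1}K_{i-1}-\alpha_iK_i)=n+\theta$, so these are consistent
probability laws. The same count, applied to two adjacent levels, shows that
deleting level $i$ deletes the parameter $\alpha_i$. Thus level $i$ has law
$\PD(\alpha_i,\theta)$. For $d=2$, \eqref{eq:PD} is the joint law in Pitman's
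duality.

\subsection{Relation to Earlier Work}

Product formulas for sampled genealogies are known when the population is assumed
to be a branching process. Besides \cite{James} and the model \cite{JLP} on which
it rests, see Foucart, Ma and Mallein \cite{FMM} for continuous-state processes
and Johnston \cite{Joh} for Galton-Watson trees. Johnston and Lambert
\cite[Theorem 3.3]{JL} treat multitype continuous-state processes at any number
of levels. The sufficiency part of our theorem adapts these calculations. The
main contribution here is the necessity part, together with the exact description
of the class.

The closest converse results are of two kinds. Kerov \cite{Ker} and Gnedin and
Pitman \cite[Lemma 2 and Corollary 4]{GP} determine the single exchangeable
partitions of product form, where no sampling rate is present. We borrow their
idea that consistency forces ratios of successive weights to be affine. In our
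setting this is only one of two alternatives, and the other produces arbitrary
L\'evy measures. Duquesne and Winkel \cite[Theorem 4.2]{DW} show that families of
Galton-Watson forests that are consistent under thinning of leaves come from
branching mechanisms. They assume the Galton-Watson property, whereas we derive
the product structure from statements conditional on $n$. Ho, James and Lau
\cite{HJL} extend Pitman's duality to stable Gibbs partitions; see also
\cite[Section 4]{James}. Their coagulation depends on $n$, and it appears in our
Section~\ref{sec:gibbs}.

\subsection{Outline}

Section~\ref{sec:casc} defines cascades, states the main theorem and proves
sufficiency. Section~\ref{sec:conv} proves necessity and uniqueness.
Sections~\ref{sec:groups}, \ref{sec:gibbs} and \ref{sec:flow} treat several
groups, weak duality and continuous time, respectively.

\section{Bernstein Cascades and Their Duality}\label{sec:casc}

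We use two classical theorems of Bernstein; see \cite[Chapter IV]{Wid}, and
\cite[Chapter 4]{Boc} for several variables.
\begin{itemize}
\item[(B1)] If $F$ is smooth on $(0,\infty)^J$ and $(-1)^{|n|}\partial^nF\ge0$
for all $n$, then $F$ is the Laplace transform of a unique measure on
$[0,\infty)^J$.
\item[(B2)] If $F$ is smooth on $(0,s]$ and $(-1)^kF^{(k)}\ge0$ for all $k\ge0$,
then its Taylor series at $s$ converges to $F$ on $(0,s]$.
\end{itemize}

Write $F^{[n]}=(-1)^{|n|-1}\partial^nF$ for $n\neq0$, in one or several
variables. For $0<\ell\le\infty$ let $\B(\ell)$ be the set of smooth functions
$\Psi$ on $(0,\ell)$ with $\Psi(0+)=0$ and $\Psi^{[x]}>0$ for all $x\ge1$.
Applying (B1) to $\Psi'$ when $\ell=\infty$, and (B2) at the endpoint $\ell$
otherwise, shows that these are the functions
\begin{align}
\Psi(s)&=as+\int_{(0,\infty)}(1-e^{-s\lambda})\,\tau(d\lambda)
&&(\ell=\infty),\label{eq:LK}\\
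\Psi(s)&=\sum_{k\ge1}\tau_k\big\{1-(1-s/\ell)^k\big\}
&&(\ell<\infty).\label{eq:GW}
\end{align}
In \eqref{eq:LK}, $a\ge0$ and $\tau$ is the nonzero L\'evy measure of a
subordinator. In \eqref{eq:GW}, $(\tau_k)$ is a finite measure with unbounded
support, so $\Psi$ is bounded. For any $\Psi$ with $\Psi^{[x]}>0$ on $(0,\ell)$
for all $x\geq1$, (B2) and monotone convergence give
\begin{equation}\label{eq:taylor}
\sum_{x\ge1}\frac{s^x\,\Psi^{[x]}(s)}{x!}=\Psi(s)-\Psi(0+)\in(0,\infty].
\end{equation}

\subsection{Cascades and the Main Theorem}

A \emph{cascade} consists of $\psi_1,\dots,\psi_J\in\B(\infty)$ and
$\Psi_i\in\B(\ell_{i-1})$ for $2\le i\le d+1$, where recursively
\[
s_1(\gamma)=\sum_{j=1}^J\psi_j(\gamma_j),\qquad s_i=\Psi_i(s_{i-1}),\qquad
\ell_i=\sup_\gamma s_i(\gamma).
\]
It assigns to each nonempty forest the weight
\begin{equation}\label{eq:hW}
\hW(\pi)=\prod_{v\text{ of level }1}\psi_{j(v)}^{[x_v]}(\gamma_{j(v)})\
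\prod_{i=2}^{d+1}\ \prod_{v\text{ of level }i}\Psi_i^{[x_v]}(s_{i-1}).
\end{equation}
We have
$-\partial_j\{\Psi_i^{[x]}(s_{i-1})\}=\Psi_i^{[x+1]}(s_{i-1})\,\partial_js_{i-1}$,
and $\partial_js_{i-1}$ is the product of the factors along a chain of one-child
vertices in group $j$. Hence $\hW$ satisfies \eqref{eq:cons} for nonempty $\pi$.
By induction we obtain Fa\`a di Bruno's formula: the products of vertex factors
over all trees on $[n]$ with top vertex at level $i$ add up to $s_i^{[n]}$.

In particular $\partial_js_{d+1}$ decreases strictly in each coordinate. Let
$b_j\ge0$ be its limit as all coordinates tend to infinity, and put
\[
L(\gamma)=1+b\cdot\gamma-s_{d+1}(\gamma).
\]
The cascade is \emph{proper} if $L\ge0$. It is proper with $b=0$ exactly when
$\Psi_{d+1}\le1$. We write $\bullet_j$ for the forest of size $e_j$.

\begin{prop}[The Model of a Proper Cascade]\label{prop:exist}
For each proper cascade there is a model, unique in law and fully supported, with
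\begin{equation}\label{eq:model}
W(\varnothing)=L,\qquad W(\bullet_j)=\hW(\bullet_j)-b_j,\qquad
W(\pi)=\hW(\pi)\quad\text{for }|n|\ge2.
\end{equation}
\end{prop}

\begin{proof}
The functions \eqref{eq:model} are nonnegative and satisfy \eqref{eq:cons} for
every $\pi$, including $\varnothing$. They are strictly decreasing, hence
positive. By (B1), $W(\pi)$ is the Laplace transform of a measure $M_\pi$, and
$M_\varnothing$ is a probability measure because $L(0+)=1$. Equation
\eqref{eq:cons} becomes $t_jM_\pi(dt)=\sum_{\pi'}M_{\pi'}(dt)$. So the measures
$M_\pi$ of size $n$ add up to $t^nM_\varnothing(dt)$, and we may write
$M_\pi(dt)=p_t(\pi)\,t^nM_\varnothing(dt)$. For $M_\varnothing$-almost every $t$,
the $p_t$ are consistent laws on the forests of sizes $n$ with $t^n>0$, invariant
under relabelling within groups. Let $T\sim M_\varnothing$. Given $T=t$, apply
Kolmogorov's extension theorem to $p_t$ on the groups with $t_j>0$. This gives a
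model with the required weights. In any model the weights determine the measures
$M_\pi$, and hence the law.
\end{proof}

\begin{thm}[Classification of Dual Models]\label{thm:main}
Let $J\ge1$ and $d\ge2$. A fully supported model is dual if and only if at least
one of the following holds.
\begin{itemize}
\item[(i)] It is the model of a proper cascade.
\item[(ii)] $J=1$ and, conditionally on $T>0$, the forest $\Pi$ is independent of
$T$ and has a law $\PD(\alpha_1,\dots,\alpha_d;\theta)$.
\end{itemize}
In case (i) the cascade is unique up to multiplying $s_1,\dots,s_d$ by positive
constants.
\end{thm}

\subsection{The Coagulation and Fragmentation Operators}

Given positive sequences $u_{1,j}$ and $u_i$, which may depend on $\gamma$, put
$u_v=u_{1,j(v)}$ if $v$ has level $1$ and $u_v=u_i$ if $v$ has level $i\ge2$.
Consider weights of the form
\begin{equation}\label{eq:prod}
W(\pi)=V(n,r)\,G(\pi),\qquad G(\pi)=\prod_{v\text{ of level}\le d}u_v(x_v),
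\qquad n\ne0.
\end{equation}

\begin{prop}[Product Form Implies Duality]\label{prop:suff}
A fully supported model satisfying \eqref{eq:prod} is weakly dual. It is dual if
$V(n,r)=h(n)u_{d+1}(r)$. For the model of a proper cascade, with
$\Phi_i=\Psi_{d+1}\circ\dots\circ\Psi_{i+1}$, the operators are
\begin{align*}
q_i(x_1,\dots,x_k)&=\frac{\Phi_{i+1}^{[k]}(s_{i+1})\prod_{l=1}^k
\Psi_{i+1}^{[x_l]}(s_i)}{\Phi_i^{[x_1+\dots+x_k]}(s_i)},\\
f_i(\{C_1,\dots,C_x\})&=\frac{\Psi_{i+1}^{[x]}(s_i)\prod_{l=1}^xs_i^{[c_l]}}
{s_{i+1}^{[c_1+\dots+c_x]}},
\end{align*}
where $c_l\in\N_0^J$ counts the members of $C_l$ by group.
\end{prop}

\begin{proof}
Let $a_i(n,K)$ be the sum, over all ways of completing $K$ given blocks of level
$i$ by levels $i+1,\dots,d$, of $V(n,r)$ times the factors of the new vertices.
Let $U_i(C)$ be the sum of the products of vertex factors over all trees on $C$
with top vertex at level $i$. The marginal weight of $(\pi^1,\dots,\pi^i)$ is
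$a_i(n,K_i)$ times its vertex factors. That of $\pi^i$ alone is
$a_i(n,K_i)\prod_{C\in\pi^i}U_i(C)$. Taking ratios gives (C) and (F) with
\[
q_i=\frac{a_{i+1}(n,k)\prod_lu_{i+1}(x_l)}{a_i(n,\sum_lx_l)},\qquad
f_i=\frac{u_{i+1}(x)\prod_lU_i(C_l)}{U_{i+1}(\bigcup_lC_l)}.
\]
A factor $h(n)$ cancels from $q_i$. The weights \eqref{eq:model} have the
factorized form, since the correction $b_j$ can be absorbed into $h(e_j)$. The
stated formulas then follow from Fa\`a di Bruno's formula.
\end{proof}

In case (ii) of Theorem~\ref{thm:main} the weight is \eqref{eq:PD} multiplied by
$\E[T^ne^{-\gamma T}]$, which also has the factorized form. This proves the
sufficiency part of the theorem.

\subsection{The Compound Representation}

Order the children of every vertex of the sample uniformly at random. Then erase
the labels of the individuals but keep their groups. The result is a \emph{plane
forest}. A plane forest of size $n\ne0$ has $n!$ labellings, so in any model its
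probability is
\begin{equation}\label{eq:plane}
\gamma^nW(\pi)\Big/\prod_vx_v!\,,
\end{equation}
where $\pi$ is the forest given by any one of these labellings.

\begin{thm}[Compound Representation]\label{thm:compound}
In the model of a proper cascade, the number of sampled species satisfies
\begin{equation}\label{eq:r}
\PP(r=k)=\frac{s_d^k\,\Psi_{d+1}^{[k]}(s_d)}{k!}-\mathbf 1_{\{k=1\}}\,
b\cdot\gamma,\qquad k\ge1.
\end{equation}
If $b=0$, then given $r$ the trees below the root are independent Galton-Watson
trees. A vertex of level $i\in\{2,\dots,d\}$ has $x\geq1$ children with
probability $\mu_i(x)$, and a vertex of level $1$ belongs to group $j$ and has
$x\geq1$ children with probability $\mu_1(j,x)$, where
\[
\mu_i(x)=\frac{s_{i-1}^x\,\Psi_i^{[x]}(s_{i-1})}{x!\,s_i},\qquad
\mu_1(j,x)=\frac{\gamma_j^x\,\psi_j^{[x]}(\gamma_j)}{x!\,s_1}.
\]
\end{thm}

\begin{proof}
The $\mu_i$ are probability laws by \eqref{eq:taylor}. The numbers of children at
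level $i+1$ add up to $K_i$, so the powers of each $s_i$ cancel on the right of
\begin{equation}\label{eq:tele}
\frac{\gamma^n\hW(\pi)}{\prod_vx_v!}=\frac{s_d^r\,\Psi_{d+1}^{[r]}(s_d)}{r!}
\prod_{v\text{ of level }1}\mu_1(j(v),x_v)\
\prod_{i=2}^d\ \prod_{v\text{ of level }i}\mu_i(x_v).
\end{equation}
Both claims follow from this identity, \eqref{eq:plane} and \eqref{eq:model}.
\end{proof}

Now let $\sigma_1,\dots,\sigma_J,\xi_2,\dots,\xi_d$ be independent subordinators
with Laplace exponents $\psi_1,\dots,\psi_J$, $\Psi_2,\dots,\Psi_d$ in
$\B(\infty)$. Let $S\ge0$ be a finite random variable independent of them, with
$\PP(S>0)>0$. Put
\[
T_j=\sigma_j\circ\xi_2\circ\dots\circ\xi_d(S).
\]
Place the individuals of group $j$ independently and uniformly in $[0,T_j]$, and
apply to them the inverses $\sigma_j^{-1},\xi_2^{-1},\dots,\xi_d^{-1}$ in turn.
Two individuals share a block of level $i$ if their images after $i$ steps agree.
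We call this a \emph{subordinated model}. The models of \cite{James} have $d=2$,
$S=1$ and no drifts.

\begin{prop}[Subordinated Models]\label{prop:sub}
The subordinated model is the model of the proper cascade with these exponents
and $\Psi_{d+1}(s)=1-\E e^{-sS}$, each $\Psi_i$ being restricted to
$(0,\ell_{i-1})$.
\end{prop}

\begin{proof}
The sample from group $j$ is a Poisson process of rate $\gamma_j$, restricted to
$[0,T_j]$. Let $P$ be a Poisson process of rate $s$, independent of a
subordinator $\xi$ with exponent $\Psi$. Then
$\E z^{P(\xi(t))}=e^{-t\Psi(s-sz)}$. So $P\circ\xi$ is compound Poisson, with
rate $\Psi(s)$ and jump law $s^x\Psi^{[x]}(s)/(x!\Psi(s))$. Its jump times are
the images of the points of $P$ under $\xi^{-1}$, and its jumps are their
multiplicities.

Apply this to the $\sigma_j$ on the whole half-line and superpose. The images
form a Poisson process of rate $s_1$, with independent marks of law $\mu_1$.
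Repeat with $\xi_2,\dots,\xi_d$, and keep the final points that lie in $[0,S]$.
This gives a $\mathrm{Poisson}(Ss_d)$ number of independent trees with the laws
$\mu_i$. It is the law in Theorem~\ref{thm:compound}, because
$\Psi_{d+1}^{[k]}(s)=\E[S^ke^{-sS}]$. By \eqref{eq:plane} the weights agree.
\end{proof}

\begin{rem}[Dual Models That Are Not Subordinated]\label{rem:new}
By the uniqueness in Theorem~\ref{thm:main}, neither of the following is a
subordinated model, even for $d=2$. First, take bounded $\psi_j$, a function
$\Psi_2$ of the form \eqref{eq:GW} with $\tau_1=0$, and $\Psi_{d+1}\le1$. Then
$\Psi_2'(\ell_1-)=0$, which is impossible for the restriction of a Laplace
exponent. Second, take $J=1$ and let every function of the cascade be
$s+\varepsilon(1-e^{-s})$, with $0<\varepsilon\le1/(d+1)$. Then $b=1$ and
$s_{d+1}(\gamma)-\gamma\le1$, so the cascade is proper although $\Psi_{d+1}$ is
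unbounded.
\end{rem}

\section{From Duality to Cascades}\label{sec:conv}

We first show that duality forces a product form with an unknown factor $h(n)$.
We then use \eqref{eq:cons} to show that either the model is of
Poisson-Dirichlet type or $h$ is eventually geometric. In the second case
\eqref{eq:cons} can be integrated level by level.

\subsection{The Product Form}

\begin{lem}[Duality Implies Product Form]\label{lem:prod}
Let a fully supported model be dual, or weakly dual with $J=1$. Then
\eqref{eq:prod} holds with $u_v(1)=1$, and all factors are positive and analytic
in $\gamma$. If the model is dual, then $V(n,r)=h(n)u_{d+1}(r)$, again with
positive analytic factors.
\end{lem}

\begin{proof}
Let $p_i$ be the marginal weight of level $i$. By (C) and (F),
\begin{equation}\label{eq:bayes}
p_i(\pi^i)\,q_i(x_1,\dots,x_k)
=p_{i+1}(\pi^{i+1})\prod_{B\in\pi^{i+1}}f_i(\pi^i|_B).
\end{equation}
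We show by induction on $i$ that the marginal weight of $(\pi^1,\dots,\pi^i)$ is
$V_i(n,K_i)$ times a product of vertex factors, and that
$V_i(n,K)=h(n)\eta_i(K)$ in the dual case. All factors will be rational
expressions in the weights, so they are analytic by Remark~\ref{rem:analytic}.

Let $\pi^1$ have $K$ blocks. Obtain $\tilde\pi$ by detaching one individual from
a block of size $c+1$ in group $j$. Apply \eqref{eq:bayes} to $\pi^1$ and to
$\tilde\pi$, with $\pi^2=\pi^1$ in both cases. This gives
\[
\frac{p_1(\pi^1)}{p_1(\tilde\pi)}=\kappa(n,K)\,\delta_{1,j}(c),\qquad
\kappa(n,K)=\frac{q_1(2,1^{K-1})}{q_1(1^K)},
\]
where $1^K$ denotes $K$ ones and $\delta_{1,j}(c)$ is a ratio of two values of
$f_1$. Continuing until only singletons remain, we get the claim for $i=1$ with
\[
u_{1,j}(x)=\prod_{c<x}\delta_{1,j}(c),\qquad
V_1(n,K)=p_1(\text{singletons of }[n])\prod_{k=K}^{|n|-1}\kappa(n,k).
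\]
In the dual case $\kappa$ does not depend on $n$, so $V_1$ factorizes.

Assume the claim for some $i<d$. Summing over the lower levels gives
$p_i(\pi^i)=V_i(n,K_i)\prod_CU_i(C)$, with $U_i$ as in the proof of
Proposition~\ref{prop:suff}. Put
\[
Q(n;x_1,\dots,x_k)=V_i\Big(n,\sum_lx_l\Big)\,q_i(x_1,\dots,x_k),\qquad
\tilde f(\pi^i|_B)=\frac{f_i(\pi^i|_B)}{\prod_{C\subset B}U_i(C)}.
\]
Consider samples from group $1$ only. Split one block of $\pi^i$ in two inside a
block $B$ of $\pi^{i+1}$ that has $x_1$ children, and call the result
$\tilde\pi$. By \eqref{eq:bayes},
\begin{equation}\label{eq:ratio}
\frac{Q(n;x_1+1,x_2,\dots,x_k)}{Q(n;x_1,x_2,\dots,x_k)}
=\frac{\tilde f(\tilde\pi|_B)}{\tilde f(\pi^i|_B)}.
\end{equation}
If $k\ge2$ and $\sum_lx_l<|n|$, we may let $B$ consist of one pair and $x_1-1$
singletons, and place all other individuals outside $B$. So the left side is a
number $\delta_{i+1}(x_1)$ that depends only on $x_1$. Every configuration inside
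$B$ occurs in some sample with $k=2$. Hence the right side always equals
$\delta_{i+1}(x_1)$, and so does the left side when $k=1$. Therefore
\[
Q(n;x_1,\dots,x_k)=Q(n;1^k)\prod_lu_{i+1}(x_l),\qquad
u_{i+1}(x)=\prod_{c<x}\delta_{i+1}(c).
\]
By (C) this completes the induction when $J=1$. In the dual case $Q(n;\cdot)/h(n)$
does not depend on $n$. The factorization then holds for all $n$, with
$V_{i+1}(n,k)=h(n)\eta_i(k)q_i(1^k)$.
\end{proof}

\subsection{Vertex Sums and Splits}

A \emph{vertex sum} is a function $E(\pi)=\sum_v\epsilon_v(x_v)$ of nonempty
forests. The sum runs over all vertices, and $\epsilon_v$ is a real sequence
$\epsilon_{1,j(v)}$ at level $1$ and $\epsilon_i$ at level $i\ge2$.

Let $1\le i\le d$ and $a,c,y\ge1$. A \emph{split} of type $(i;a,c,y)$ acts on a
vertex of level $i$ that has $a+c$ children and whose parent has $y$ children. It
replaces the vertex by two vertices with $a$ and $c$ children and the same
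parent. For $i=1$ the type also records the group. A split preserves $n$, and it
changes $E$ by an amount that depends only on its type:
\begin{equation}\label{eq:delta}
\Delta E=\epsilon_i(a)+\epsilon_i(c)-\epsilon_i(a+c)
+\epsilon_{i+1}(y+1)-\epsilon_{i+1}(y).
\end{equation}
Repeated splits take any forest to the one with only singletons at levels
$1,\dots,d$. Each type can be performed on forests of arbitrarily large excess:
for $i=1$ put the extra individuals in a further species, and for $i\ge2$ put
them in an existing vertex of level $1$.

\begin{lem}[Invariant Vertex Sums]\label{lem:add}
Let $1\le k\le d$. If $\Delta E=0$ for all splits of levels at most $k$, then
there are constants such that
\[
\epsilon_{1,j}(x)=\lambda_{0,j}x-\lambda_1,\qquad
\epsilon_i(x)=\lambda_{i-1}x-\lambda_i\quad(2\le i\le k+1).
\]
If $E$ vanishes on all forests of sufficiently large excess, this holds with
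$k=d$, $\lambda_{d+1}=0$ and all $\lambda_{0,j}=0$.
\end{lem}

\begin{proof}
The variables $(a,c)$ and $y$ are separated in \eqref{eq:delta}. So
$\epsilon_{i+1}$ has a constant increment $\lambda_i$, and $\epsilon_i+\lambda_i$
is additive, hence linear. This proves the first claim. Under the second
hypothesis all $\Delta E$ vanish. The sum then telescopes to
$E(\pi)=\sum_j\lambda_{0,j}n_j-\lambda_{d+1}$, which must vanish for all large
$|n|$.
\end{proof}

\subsection{A Dichotomy}

\begin{lem}[Poisson-Dirichlet or Pure Product]\label{lem:dich}
A fully supported dual model either satisfies (ii) of Theorem~\ref{thm:main}, or
there are $m$ and positive analytic vertex factors, no longer normalized at $1$,
such that
\begin{equation}\label{eq:pure}
W(\pi)=\prod_{v\text{ of level}\le d+1}u_v(x_v)
\end{equation}
for all $\gamma$ and all $\pi$ with $|n|\ge m$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:prod}, $W=h(n)\bar G(\pi)$ with $\bar G=u_{d+1}(r)G$. Put
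$\delta_v(x)=u_v(x+1)/u_v(x)$ and $\rho_j(n)=h(n+e_j)/h(n)$. Let $A_j(\pi)$ be the
sum of $\delta_v(x_v)$ over the vertices of level at least $2$ and the vertices
of level $1$ in group $j$. One-child vertices below the root have factor $1$, so
\eqref{eq:cons} reads
\[
\rho_j(n)A_j(\pi)+\partial_j\log\bar G(\pi)=-\partial_j\log h(n).
\]
Both $A_j$ and $\log\bar G$ are vertex sums. For every type of split that can be
performed at size $n$, it follows that
\begin{equation}\label{eq:key}
\rho_j(n)\,\Delta A_j=-\partial_j\,\Delta\log\bar G.
\end{equation}
Call a type \emph{active for $j$} if $\Delta A_j$ is not identically zero in
$\gamma$. By analyticity it is then nonzero on a dense set. So \eqref{eq:key}
shows that $\rho_j(n)$ is the same function of $\gamma$ for all $n$ at which this
type can be performed.

It suffices to prove that either (ii) holds, or $\rho_j(n)$ equals a fixed
function $\rho_j$ for each $j$ and all large $|n|$. In the latter case
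$h(n)=C\rho^n$ for large $|n|$. We then obtain \eqref{eq:pure} by absorbing
$\rho_j^x$ into $u_{1,j}(x)$ and $C$ into $u_{d+1}$.

\emph{One group.} Each type can be performed at every large $n$, so we are done
if some type is active. Suppose that none is. By Lemma~\ref{lem:add},
$\delta_i(x)=\lambda_{i-1}x-\lambda_i$ for $1\le i\le d+1$, where we drop the
group index. Since all $\delta_i(x)$ are positive, $\lambda_d\ge0$ and
$\lambda_0>\dots>\lambda_{d+1}$. Put $\alpha_i=\lambda_i/\lambda_0$. As
$\sum_v(x_v-1)=n-1$, the law $\PP_{n,\gamma}$ is \eqref{eq:PD}. By
\eqref{eq:key}, no $\Delta\log\bar G$ depends on $\gamma$. Splits connect all
forests of size $n$, so $\PP_{n,\gamma}$ does not depend on $\gamma$ either. Thus
$W_\gamma(\pi)=\PP_{n,1}(\pi)\,\E[T^ne^{-\gamma T}]$ for all $\gamma$, and
uniqueness of Laplace transforms gives (ii).

\emph{Several groups.} For a type of level $i\ge2$, $\Delta A_j$ does not depend
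on $j$. If also $y\ge2$, the type can be performed at every $n$ with
$|n|\ge a+c+y-1$. To see this, use $a+c$ individuals for the vertex to be split.
Distribute the others among its $y-1$ siblings, which may contain any mixture of
groups. So we are done if such a type is active.

Suppose that none is. Apply \eqref{eq:delta} with $i=2$ and $y\ge2$. It shows
that $\delta_3$ has a constant increment $\lambda$ on $y\ge2$, and that
$\delta_2(x)=\mu x-\lambda$ for some $\mu$. Positivity of $\delta_3$ gives
$\lambda\ge0$, and then $\delta_2(1)>0$ gives $\mu>0$. Hence the type
$(1;1,1,1)$ in group $k$ has $\Delta A_j=\mu>0$ for each $j\ne k$. It can be
performed whenever $n_k\ge2$. The sets $\{n_k\ge2\}$ intersect one another, so
there is a function $\rho_j$ with $\rho_j(n)=\rho_j$ whenever $n_k\ge2$ for some
$k\ne j$. If instead $n_j\ge2$, choose $k\ne j$. The identity
\[
\rho_j(n)\rho_k(n+e_j)=\rho_k(n)\rho_j(n+e_k)
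\]
and $\rho_k(n)=\rho_k(n+e_j)=\rho_k$ give $\rho_j(n)=\rho_j(n+e_k)$. Repeating
this, $\rho_j(n)=\rho_j(n+2e_k)=\rho_j$. So $\rho_j(n)=\rho_j$ whenever $|n|>J$.
\end{proof}

\subsection{Recovering the Exponents}

\begin{lem}[Integration]\label{lem:int}
Suppose that the weights of a model satisfy \eqref{eq:pure} for all $\gamma$ and
all forests of excess at least $m$, with positive smooth vertex factors. Then
there is a cascade whose weight $\hW(\pi)$ equals the right side of
\eqref{eq:pure} for every nonempty $\pi$.
\end{lem}

\begin{proof}
\emph{Step 1: local equations.} Put $t_{i,j}=u_{1,j}(1)u_2(1)\cdots u_i(1)$. Fix
$j$, and consider the vertex sum with terms
\begin{align*}
\epsilon_{1,k}(x)&=\partial_j\log u_{1,k}(x)
+\mathbf 1_{\{j=k\}}\frac{u_{1,k}(x+1)}{u_{1,k}(x)},\\
\epsilon_i(x)&=\partial_j\log u_i(x)+t_{i-1,j}\frac{u_i(x+1)}{u_i(x)}
\qquad(2\le i\le d+1).
\end{align*}
Adding an individual does not decrease the excess. So \eqref{eq:cons} says that
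this sum vanishes on all forests of excess at least $m$. By Lemma~\ref{lem:add}
there are smooth functions $\lambda_i^j(\gamma)$ with
\begin{equation}\label{eq:defect}
\epsilon_{1,k}(x)=-\lambda_1^j,\qquad
\epsilon_i(x)=\lambda_{i-1}^jx-\lambda_i^j,\qquad\lambda_{d+1}^j=0.
\end{equation}
Let $i\le d$ and let $g(\gamma)$ be positive and smooth. Multiplying all factors
of level $i$ by $g$, and $u_{i+1}(x)$ by $g^{-x}$, leaves the product
\eqref{eq:pure} unchanged. After such a change, \eqref{eq:defect} therefore holds
again with new coefficients.

\emph{Step 2: removing the coefficients.} We work upwards, arranging at each
level $i$ that all $\lambda_i^j$ vanish and that $t_{i,j}=\partial_js_i$ for a
smooth function $s_i$. Suppose this has been done below level $i$. If $i=1$,
write $u=u_{1,k}$ and $s=\gamma_k$ for any group $k$. If $i\ge2$, write $u=u_i$
and $s=s_{i-1}$. Then \eqref{eq:defect} says
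\[
\partial_ju(x)=-\lambda_i^j\,u(x)-(\partial_js)\,u(x+1).
\]
Differentiating again gives
\begin{align*}
\partial_l\partial_ju(x)={}&\big(\lambda_i^j\lambda_i^l-\partial_l\lambda_i^j\big)u(x)
+\big(\lambda_i^j\partial_ls+\lambda_i^l\partial_js-\partial_l\partial_js\big)u(x+1)\\
&+(\partial_js)(\partial_ls)\,u(x+2).
\end{align*}
Symmetry in $j$ and $l$ forces $\partial_l\lambda_i^j=\partial_j\lambda_i^l$. As
$(0,\infty)^J$ is convex, $\lambda_i^j=\partial_j\log g$ for some positive smooth
$g$. Make the change described in Step 1 with this $g$. It does not affect the
lower levels, and it is not needed at the root. We obtain
\begin{equation}\label{eq:clean}
\partial_ju(x)=-(\partial_js)\,u(x+1).
\end{equation}

For $i=1$, this says that $u_{1,k}(x)$ depends only on $\gamma_k$ and equals
$\psi_k^{[x]}(\gamma_k)$, where $\psi_k$ is a primitive of $u_{1,k}(1)$. Put
$s_1=\sum_k\psi_k(\gamma_k)$, so that $t_{1,j}=\partial_js_1$.

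For $i\ge2$, the function $s_{i-1}$ is by construction a strictly increasing
function of $s_1$. Its level sets are therefore connected: in the coordinates
$\psi_k(\gamma_k)$ they are intersections of an open box with hyperplanes. By
\eqref{eq:clean}, $u_i(x)$ is constant on each level set. Since
$\partial_js_{i-1}>0$, it is a smooth function of $s_{i-1}$. Let $\Psi_i$ be a
primitive of $u_i(1)$ in this variable. Then \eqref{eq:clean} gives
$u_i(x)=\Psi_i^{[x]}(s_{i-1})$, and $s_i=\Psi_i(s_{i-1})$ satisfies
$\partial_js_i=t_{i,j}$.

\emph{Step 3: normalization at zero.} It remains to show that the primitives are
bounded below, so that they can be chosen to vanish at $0+$. Consider the plane
forest with one vertex at each level and $x>m$ individuals, all in group $k$. By
\eqref{eq:plane} its probability is
\[
\frac{\gamma_k^x\,\psi_k^{[x]}(\gamma_k)}{x!}\prod_{l=2}^{d+1}u_l(1).
\]
These probabilities are summable in $x$, so $\psi_k(0+)$ is finite by
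\eqref{eq:taylor}. We take it to be $0$.

Now let $2\le i\le d+1$, and suppose the lower levels are normalized. Then
$s_{i-1}$ has range $(0,\ell_{i-1})$, and $\mu_1,\dots,\mu_{i-1}$ are probability
laws. Let $p>0$ be the probability that a tree grown from level $i-1$ with these
laws has more than $m$ leaves. Consider the plane forests with a single vertex of
level $i$, which has $x$ children, the first of them having more than $m$ leaves.
They all have excess at least $m$. By \eqref{eq:plane} and the cancellation in
\eqref{eq:tele}, their total probability is
\[
p\,\frac{s_{i-1}^x\,\Psi_i^{[x]}(s_{i-1})}{x!}\prod_{l=i+1}^{d+1}u_l(1).
\]
This is summable in $x$, so $\Psi_i(0+)$ is finite and we take it to be $0$. Thus
$\psi_k\in\B(\infty)$ and $\Psi_i\in\B(\ell_{i-1})$.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of necessity]
Suppose the model is dual and (ii) fails. Lemmas~\ref{lem:dich} and \ref{lem:int}
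give a cascade with $W=\hW$ for all large $|n|$. Suppose that $W=\hW$ on all
forests with $N+1$ individuals, and let $\pi$ have $N\ge1$ individuals. By
\eqref{eq:cons}, all partial derivatives of $W(\pi)-\hW(\pi)$ vanish, so this
difference is constant.

If $N\ge2$, then $\pi$ extends a nonempty forest $\pi_0$ by an individual of some
group $j$. Hence $0<W(\pi)\le-\partial_jW(\pi_0)$, and likewise for $\hW$. Both
$W(\pi)$ and $\hW(\pi)$ are therefore integrable in $\gamma_j$ over $[1,\infty)$,
and the constant is $0$. By downward induction $W=\hW$ for $|n|\ge2$.

For $N=1$ we have $W(\bullet_j)=\E[T_je^{-\gamma\cdot T}]\to0$ as all coordinates
tend to infinity. So $W(\bullet_j)=\hW(\bullet_j)-b_j$. Finally, $W(\varnothing)$
and $L$ have the same gradient and both tend to $1$ as $\gamma\to0$. Hence
$L=W(\varnothing)\ge0$, the cascade is proper, and \eqref{eq:model} holds.
\end{proof}

\begin{proof}[Proof of uniqueness]
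Let a second proper cascade, with functions $\tilde s_i$, have the same model.
The logarithm of the ratio of the two products \eqref{eq:hW} is a vertex sum that
vanishes for $|n|\ge2$. By Lemma~\ref{lem:add}, the factors of level $i$ have
ratio $e^{\lambda_{i-1}x-\lambda_i}$, with $\lambda_0=\lambda_{d+1}=0$. So the
product over any tree with top vertex at level $i$ is multiplied by
$e^{-\lambda_i}$, and $\tilde s_i^{[n]}=e^{-\lambda_i}s_i^{[n]}$ for all
$n\ne0$. Differentiate the case $n=e_j$ in $\gamma_k$, and compare it with the
case $n=e_j+e_k$. This gives $\partial_k\lambda_i=0$. Both functions vanish at
$0+$, so $\tilde s_i=e^{-\lambda_i}s_i$ with constant $\lambda_i$.
\end{proof}

\section{Consequences for Several Groups}\label{sec:groups}

When species are infinite in number, the examples of Remark~\ref{rem:new}
disappear. What remains is the construction of \cite{James}, with drifts, a
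random clock and any number of levels.

\begin{cor}[Converse to the Subordinator Construction]\label{cor:sub}
Let $J\ge2$ and let the model be fully supported. Suppose that, almost surely on
$\{T\ne0\}$, infinitely many blocks of $\Pi^d$ meet the groups with $T_j>0$. Then
the model is dual if and only if it has the law of a subordinated model.
\end{cor}

\begin{proof}
Subordinated models are dual by Propositions~\ref{prop:suff} and \ref{prop:sub}.
Conversely, a dual model comes from a proper cascade by Theorem~\ref{thm:main}.
The hypothesis implies that $\PP(r=k)\to0$ for each $k\ge1$ as all efforts tend
to infinity.

Put $a=\Psi_{d+1}'(\ell_d-)$ and $b'_j=\lim\partial_js_d$, so that $b=ab'$. By
\eqref{eq:r}, $\PP(r=1)\ge a(s_d-b'\cdot\gamma)$. The function
$s_d-b'\cdot\gamma$ is positive and increasing in each coordinate. Hence $a=0$,
so $b=0$ and $\Psi_{d+1}\le1$.

If $\ell_d<\infty$, then \eqref{eq:GW} for $\Psi_{d+1}$ and \eqref{eq:r} give
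$\PP(r=k)\to\tau_k$, which is positive for some $k$. So $\ell_d=\infty$. Since
the functions \eqref{eq:GW} are bounded, $\ell_i=\infty$ for all $i\le d$. Every
function of the cascade is thus a Laplace exponent \eqref{eq:LK}. Moreover
$\Psi_{d+1}$ has no drift and its L\'evy measure has mass at most $1$. Give $S$
this measure as its law on $(0,\infty)$, put the remaining mass at $0$, and apply
Proposition~\ref{prop:sub}.
\end{proof}

\begin{cor}[The Efforts Cannot Be Eliminated]\label{cor:latent}
In a fully supported dual model with $J\ge2$, at least one of the operators
$q_i,f_i$ depends on $\gamma$. In particular, no fully supported random forest
with $J\ge2$ that is exchangeable within groups satisfies (C) and (F) under the
ordinary laws of its restrictions to $[n]$.
\end{cor}

\begin{proof}
If no operator depends on $\gamma$, then neither do the vertex factors
constructed in Lemma~\ref{lem:prod}. By \eqref{eq:key} no type of split is
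active. But the proof of Lemma~\ref{lem:dich} exhibits an active type whenever
$J\ge2$. For the second claim take $T=(1,\dots,1)$.
\end{proof}

\section{Size-Dependent Coagulation and Gibbs Partitions}\label{sec:gibbs}

The coagulation operators of \cite{HJL} and \cite[Section 4]{James} depend on
$n$, so in general those models are only weakly dual. For one group we classify
this larger class as well. We do not classify weakly dual models with $J\ge2$.

\begin{thm}[Classification of Weakly Dual Models]\label{thm:gibbs}
Let $J=1$ and $d\ge2$. A fully supported model is weakly dual if and only if at
least one of the following holds.
\begin{itemize}
\item[(a)] There is a cascade, not necessarily proper, with $W(\pi)=\hW(\pi)$
whenever $r<n$.
\item[(b)] There are constants $1=\alpha_0>\alpha_1>\dots>\alpha_d$ with
$\alpha_{d-1}\ge0$ such that, almost surely on $\{T>0\}$,
\[
\PP(\Pi|_{[n]}=\pi\mid T)=V_T(n,r)\prod_{i=1}^d\ \prod_{v\text{ of level }i}\
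\prod_{k=1}^{x_v-1}(k\alpha_{i-1}-\alpha_i)
\]
for some array $V_T$.
\end{itemize}
\end{thm}

By the normalization of \eqref{eq:PD}, case (b) says the following. Given $T$,
the partition $\Pi^d$ is of Gibbs type with index $\alpha_d$, in the sense of
\cite{GP}, and each $\Pi^i$ is obtained from $\Pi^{i+1}$ by independent
$\PD(\alpha_i,-\alpha_{i+1})$ splittings.

\begin{proof}
In both cases the weights have the form \eqref{eq:prod}, so the model is weakly
dual by Proposition~\ref{prop:suff}. Conversely, assume weak duality and take
\eqref{eq:prod} from Lemma~\ref{lem:prod}. Let $A(\pi)$ be the sum of
$\delta_v(x_v)$ over the vertices of level at most $d$, and put
$\rho(n,r)=V(n+1,r)/V(n,r)$. Equation \eqref{eq:cons} becomes
\[
\rho(n,r)A(\pi)+\partial\log G(\pi)
=-\partial\log V(n,r)-\frac{V(n+1,r+1)}{V(n,r)}.
\]
Splits of level at most $d-1$ preserve $(n,r)$, and we consider only these. Each
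type that can be performed at $(n,r)$ satisfies
\begin{equation}\label{eq:key2}
\rho(n,r)\,\Delta A=-\partial\,\Delta\log G.
\end{equation}

\emph{No type is active.} Lemma~\ref{lem:add} with $k=d-1$ gives
$\delta_i(x)=\lambda_{i-1}x-\lambda_i$ for $i\le d$. By positivity,
$\lambda_0>\dots>\lambda_d$ and $\lambda_{d-1}\ge0$. With
$\alpha_i=\lambda_i/\lambda_0$, the function $G$ is $\lambda_0^{n-r}$ times the
triple product in (b). Given $r=1$, the lower $d-1$ levels therefore have law
$\PD(\alpha_1,\dots,\alpha_{d-1};-\alpha_d)$. The splits under consideration
connect all forests of size $n$ with $r=1$. So by \eqref{eq:key2} this law does
not depend on $\gamma$. Its marginals $\PD(\alpha_i,-\alpha_d)$ determine their
parameters, so the $\alpha_i$ are constants. Hence $W_\gamma(\pi)$ divided by the
triple product depends only on $(n,r,\gamma)$. Uniqueness of Laplace transforms
gives (b).

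\emph{Some type is active.} We claim that $\rho(n,r)$ is a fixed function $\rho$
whenever $n-r$ is large. For $r\ge2$ the active type can be performed, by placing
the extra individuals in the other species. For $r=1$ they can be placed in a
vertex of level $1$ if the type has level at least $2$. If the type has level
$1$, they can be placed in a sibling when $y\ge2$, and in another vertex of level
$2$ when $d\ge3$.

This leaves the case where $d=2$ and every active type has $y=1$. Then $\Delta A$
and $\partial\,\Delta\log G$ vanish for all types $(1;a,c,2)$. By
\eqref{eq:delta}, their values for $(1;a,c,1)$ do not depend on $(a,c)$. So all
these types are active and give the same value $\rho$ in \eqref{eq:key2}. One of
them can be performed at $(n,1)$ for every $n\ge2$. This proves the claim.

It follows that $V(n,r)=\rho^nu_{d+1}(r)$ for $n-r\ge m$, for some $m$ and some
positive smooth $u_{d+1}$. Lemma~\ref{lem:int} gives a cascade such that
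$D=W-\hW$ vanishes on all forests of excess at least $m$.

We now lower the excess. Suppose that $D$ vanishes at excess greater than
$k\ge1$, and let $\pi$ have size $n$ and excess $k$. Let $\pi_N$ be $\pi$ with
$N$ new singleton species. It has excess $k$, and all its one-individual
extensions except $\pi_{N+1}$ have excess $k+1$. So \eqref{eq:cons} gives
$D(\pi_N)=(-\partial)^ND(\pi)$. Let $F(\gamma)$ be the sum of $W+\hW$ over all
forests of size $n$. Then $(-\partial)^NF$ is the same sum at size $n+N$. The
forest $\pi_N$ has at least $N+1$ distinct relabellings, because a member of a
non-singleton species can be exchanged with any of the $N$ new individuals. Hence
\[
|(-\partial)^ND(\pi)|\le\frac{(-\partial)^NF}{N+1}.
\]
Apply (B2) to $W(\pi)$, $\hW(\pi)$ and $F$ at the point $\gamma+z$, where $z>0$.
This gives
\[
|D_\gamma(\pi)|\le\sum_{N\ge0}\frac{z^N}{(N+1)!}(-\partial)^NF(\gamma+z)
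=\frac1z\int_\gamma^{\gamma+z}F(t)\,dt.
\]
Since $n\ge2$, $F$ is minus the derivative of a positive function, so it is
integrable at infinity. Letting $z\to\infty$ gives $D(\pi)=0$. Downward induction
on $k$ proves (a).
\end{proof}

\section{The Dynamic Setting}\label{sec:flow}

The time parameter of \cite[Section 6]{James} amounts to taking $S=t$, which
changes only the function $\Psi_{d+1}$. Here time indexes the levels instead, so
that a single process coalesces in one direction and fragments in the other. Call
$(T,(\Pi_t)_{t\ge0})$ a \emph{fully supported flow} if, for all $d\ge2$ and
$0=t_1<\dots<t_d$, the \emph{marginal} $(T,(\Pi_{t_1},\dots,\Pi_{t_d}))$ is a
fully supported model.

\begin{thm}[Classification of Dual Flows]\label{thm:flow}
All marginals of a fully supported flow are dual if and only if at least one of
the following holds.
\begin{itemize}
\item[(i)] There are $\psi_j\in\B(\infty)$, numbers $\ell_t\in(0,\infty]$, and
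functions $\Phi_t,\Psi_{t,u}\in\B(\ell_t)$ for $t<u$, with $\Psi_{t,u}$ mapping
onto $(0,\ell_u)$ and
\[
\Psi_{u,w}\circ\Psi_{t,u}=\Psi_{t,w},\qquad
\Phi_u\circ\Psi_{t,u}=\Phi_t\qquad(t<u<w),
\]
such that each marginal is the model of the proper cascade
\[
(\psi_1,\dots,\psi_J;\ \Psi_{t_1,t_2},\dots,\Psi_{t_{d-1},t_d},\Phi_{t_d}).
\]
\item[(ii)] $J=1$, and there are a strictly decreasing
$\alpha:[0,\infty)\to(0,1)$ and a number $\theta$ with $\theta>-\alpha(t)$ for
all $t$, such that, given $T>0$, each $(\Pi_{t_1},\dots,\Pi_{t_d})$ is
independent of $T$ with law $\PD(\alpha(t_1),\dots,\alpha(t_d);\theta)$.
\end{itemize}
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, delete a level
$i\ge2$ from the model of a proper cascade with at least three levels. By Fa\`a
di Bruno's formula this replaces $\Psi_i$ and $\Psi_{i+1}$ by
$\Psi_{i+1}\circ\Psi_i$, and it leaves $b$ and $L$ unchanged. So the result is
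again the model of a proper cascade.

Suppose that some marginal is not the model of a proper cascade. Then no marginal
with a larger set of times is one either. By Theorem~\ref{thm:main} all of these
are of Poisson-Dirichlet type, and by deleting levels so is every marginal. The
law of $\Pi_t$ given $T>0$ determines $\alpha(t)$ and $\theta$, so the parameters
agree between marginals. This is (ii).

Otherwise every marginal comes from a proper cascade. Normalize each cascade by
$s_i(1,\dots,1)=1$ for $i\le d$. It is then unique, by Theorem~\ref{thm:main}.
Compare two marginals with the marginal at the union of their times, using the
deletion rule above. This shows that the $\psi_j$, the function linking times $t$
and $u$, and the function linking time $t$ to the root do not depend on the other
times. The deletion rule also gives the two composition identities. This is (i).
\end{proof}

\begin{rem}
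The first identity in (i) is the composition rule of a branching process in a
varying environment, with continuous states where $\ell_t=\infty$ and discrete
states where $\ell_t<\infty$; see \cite{GHP}. Case (ii) with $\theta=0$ and
$\alpha(t)=\alpha(0)e^{-t}$ is the Bolthausen-Sznitman coalescent
\cite{BS,Pit99}, started from a $\PD(\alpha(0),0)$ partition.
\end{rem}

\end{document}
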